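\documentclass[hidelinks]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb R}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\len}{len}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{lem}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[equation]{Remark}

\begin{document}

\title[Circle squaring using two random rotations]{Borel circle squaring on the sphere using two random rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that words in two random rotations of $S^n$, $n\ge2$, almost surely give exact equidecompositions. Given two Borel sets of the same positive measure whose boundaries have upper Minkowski dimension less than $n$, one can be cut into finitely many Borel, Jordan measurable pieces which such words rearrange into the other. The same holds for every dense group of rotations and, for bounded sets, for every dense group of orientation-preserving isometries of $\mathbb H^n$, $n\ge2$, or $\bR^n$, $n\ge3$. No spectral gap, arithmetic condition or amenability is assumed. As an application, the sphere is partitioned into optimally equidistributed $N$-point nets, in each of which any two points differ by a word of length polylogarithmic in $N$.
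\end{abstract}

\maketitle

\section{Introduction}

Words in a few random rotations spread mass over a sphere almost evenly. This article shows that they can also transport it exactly. Two sets $A,B$ are \emph{$\Gamma$-equidecomposable} if there are a finite partition $A=E_1\sqcup\dots\sqcup E_k$ and elements $\gamma_i$ of the group $\Gamma$ with $B=\gamma_1E_1\sqcup\dots\sqcup\gamma_kE_k$. We prove, for example, that a cap and a spherical square of the same area are equidecomposable with Borel pieces under every dense subgroup of $SO_3$. No set of measure zero is discarded. The only property of the group that we use is a local form of the fact that short words produce fine nets.\\

In \cite{CN}, Chakraborty and Narayanan applied all words of length $O(n\ln(1/\epsilon))$ in $O(n\ln(1/\epsilon))$ random rotations to a point of $S^n$, and obtained a net which is equidistributed in Wasserstein distance. For random translations of a torus, equidistribution has a celebrated exact consequence. Say that a bounded subset of an $n$-dimensional space has \emph{small boundary} if its boundary has upper Minkowski dimension less than $n$. In \cite{L1,L2}, Laczkovich solved Tarski's circle squaring problem by deducing from a discrepancy estimate that \emph{two subsets of $\bR^n$ with small boundary and the same positive volume are equidecomposable by translations}. Grabowski, M\'ath\'e and Pikhurko \cite{GMP1} made the pieces Lebesgue measurable. For Borel sets, Marks and Unger \cite{MU} made them Borel, and M\'ath\'e, Noel and Pikhurko \cite{MNP} gave them small boundary; see also \cite{UVW}. These proofs use the geometry of $\mathbb Z^d$ to pass from fractional to integral transport. Random rotations generate a free group, and on trees this passage can fail, both for Borel sets \cite{Marks} and up to null sets \cite{Kun}.\\

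The closest earlier result for rotations is due to Grabowski, M\'ath\'e and Pikhurko \cite{GMP2}. They obtained equidecompositions with Lebesgue measurable pieces, with no condition on the boundaries, for actions that have a (local) spectral gap. Such a gap is known for dense groups of rotations with algebraic entries \cite{BG,BdS}; see \cite{BISG} for noncompact groups. Whether almost every pair of rotations has a gap is a question of Gamburd, Jakobson and Sarnak \cite{GJS} which, to our knowledge, remains open; a zero-one law is proved in \cite{PS}. We know of no earlier proof that two random rotations square the circle, even with Lebesgue measurable pieces. Some related measurable constructions are in fact impossible for generic rotations \cite{CGP}.\\

We now state the two main results, under the numbers they carry in Section~\ref{sec:equi}. Throughout, $X$ is the sphere $S^n$ or the hyperbolic space $\mathbb H^n$ with $n\ge2$, or the Euclidean space $\bR^n$ with $n\ge3$. Its group of orientation-preserving isometries is $G$, and its volume is $\sigma$, normalized by $\sigma(S^n)=1$ on the sphere.\\

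\noindent{\bf Theorem \ref{main1}:}\\
\emph{Let $\Gamma$ be any dense subgroup of $G$. Let $A,B\subseteq X$ be bounded Borel sets with small boundary and $\sigma(A)=\sigma(B)>0$. Then $A$ and $B$ are $\Gamma$-equidecomposable with Borel pieces that have small boundary.}\\

Almost every pair in $SO_{n+1}$ generates a dense subgroup \cite{Field}, and therefore works for all such $A,B$ at once. The second result says that an exact equidecomposition needs words hardly longer than those needed for a net. Given finitely many rotations generating a dense group, let $L(\epsilon)$ be the least $L$ such that every point of $S^n$ can be brought within $\epsilon$ of every other by a word of length at most $L$ in these rotations and their inverses. By the Solovay--Kitaev theorem \cite{Kit,DN}, $L(\epsilon)$ is at most polylogarithmic in $1/\epsilon$. Write $[E]_\delta$ for the open $\delta$-neighbourhood of $E$, and put
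\[
\Lambda_\alpha(E)=\sup_{0<\delta\le1}\delta^{-\alpha}\sigma([\partial E]_\delta),\qquad 0<\alpha\le1 .
\]
A bounded set has small boundary exactly when this is finite for some $\alpha$.\\

\noindent{\bf Theorem \ref{main2}:}\\
\emph{Let $n\ge2$, and fix finitely many rotations that generate a dense subgroup of $SO_{n+1}$. There is $L_0$, depending only on these rotations, such that the following hold.}
\begin{enumerate}
\item[(a)] \emph{If $0<\epsilon\le\frac12$ and $A,B\subseteq S^n$ are Borel sets with $\sigma(A)=\sigma(B)\ge\epsilon$ and $\Lambda_\alpha(A),\Lambda_\alpha(B)\le1/\epsilon$, then the equidecomposition can be made with words of length at most $3L(\epsilon^C)+L_0$, where $C=C(n,\alpha)$.}
\item[(b)] \emph{For every $N\ge2$ there is a Borel partition of $S^n$ into $N$-point sets, each of which is a $C_nN^{-1/n}$-net whose uniform measure is within $C_nN^{-1/n}$ of $\sigma$ in $1$-Wasserstein distance. Any two points of the same set differ by a word of length at most $6L(N^{-C_n})+2L_0$.}
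\end{enumerate}

\medskip
The proof is an infinite process. At each stage we match most of what remains of $A$ with most of what remains of $B$, using congruent balls, and gather the two remainders into a much smaller ball. The words become longer and longer. However, we arrange that when the pieces are moved one letter at a time, every point is visited a bounded number of times during the whole process. The long moves can then be replaced by simultaneous one-letter moves, and this gives finitely many pieces. To bound the number of visits we give each stage its own thin open set, a \emph{corridor}, inside which words still generate nets at all scales. We then prove a routing theorem for corridors.

Several ingredients are borrowed. The commutator recursion is that of Solovay and Kitaev \cite{Kit,DN}; see \cite{Kup} for perfect Lie groups. Routing through a random intermediate point is due to Valiant and Brebner \cite{VB}, and the congestion estimate is in the style of Raghavan and Thompson \cite{RT}. The use of a bounded integral flow as a step towards a Borel equidecomposition comes from \cite{MU}, although our flow is constructed, and converted into pieces, in a different way.

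\section{Application of the Solovay--Kitaev Recursion}

Realize $X$ in $\bR^{n+1}$ as the unit sphere, the upper sheet of the unit hyperboloid, or the hyperplane at height $1$. Then $X$ contains $\be=(0,\dots,0,1)$, and $G$ is a matrix group. Its Lie algebra $\mathfrak g$ is $\mathfrak{so}(n+1)$, $\mathfrak{so}(n,1)$ or $\mathfrak{so}(n)\ltimes\bR^n$. Our restrictions on $n$ ensure that $[\mathfrak g,\mathfrak g]=\mathfrak g$. Put $m=\dim G$. Unless stated otherwise, $C$, $c$ and implied constants are positive and depend only on $X$.

Let $d$ be the Riemannian distance, $D(x,\rho)$ the open ball and $V(\rho)$ its volume. We have $V(\rho)\asymp\rho^n$ for $\rho\le2$, and
\begin{equation}\label{shell}
\sigma([\partial D(x,\rho)]_\delta)\le C\,V(\rho)\,\delta/\rho\qquad(0<\delta\le\rho\le1).
\end{equation}
On $G$ we use the left-invariant metric
\[
d_G(g,h)=\sup_{x\in D(\be,1)}d(gx,hx),\qquad |g|=d_G(g,1),\qquad U(R)=\{g:|g|\le R\}.
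\]
Thus $|g^{-1}|=|g|$ and $|gh|\le|g|+|h|$. Since $D(\be,1)$ spans $\bR^{n+1}$, this metric is comparable near the identity to the matrix distance $\|g-h\|$, and so to the distance in exponential coordinates. Translation along a geodesic shows that
\begin{equation}\label{trans}
\text{for $x,y\in D(\be,1)$ there is $g\in G$ with $gx=y$ and $|g|\le C\,d(x,y)$.}
\end{equation}

\begin{lem}\label{fixed}
If $0<\tau\le s\le1$ and $|h|\ge s$, then
\[
\sigma\{y\in D(\be,1):d(hy,y)\le\tau\}\le C\tau/s .
\]
\end{lem}

\begin{proof}
Some row $\xi$ of the matrix $h-I$ has norm at least $cs$, and the points in question satisfy $|\xi\cdot y|\le C\tau$. The segments joining them to the origin of $\bR^{n+1}$ therefore lie in a bounded part of a slab of width $C\tau/s$. The Lebesgue measure of the union of these segments is a constant multiple of the measure to be estimated.
\end{proof}

The \emph{partial products} of $g_k\cdots g_1$ are the elements $g_t\cdots g_1$, $0\le t\le k$. We need the Solovay--Kitaev theorem with control on the partial products.

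\begin{lem}\label{SK}
Let $R$ be sufficiently small, and suppose that every element of $U(R)$ is within $R^3$ of a set $W\subseteq G$. For $k\ge0$ put $\delta_k=R^{3(4/3)^k}$. Then every $g\in U(R)$ is within $\delta_k$ of a product of at most $(4m+1)^k$ elements of $W\cup W^{-1}$, all of whose partial products lie in $U(2R)$.
\end{lem}

\begin{proof}
Choose a basis of $\mathfrak g$ of the form $[X_i,Y_i]$, $1\le i\le m$. If $h\in U(\delta)$ with $\delta$ small, then $\log h=\sum t_i[X_i,Y_i]$ with $t_i=O(\delta)$. Put
\[
a_i=\exp(\operatorname{sgn}(t_i)|t_i|^{1/2}X_i),\qquad b_i=\exp(|t_i|^{1/2}Y_i).
\]
For any $a_i',b_i'$ within $\delta$ of $a_i,b_i$, the Campbell--Hausdorff formula gives $\log[a_i',b_i']=t_i[X_i,Y_i]+O(\delta^{3/2})$. Hence
\begin{equation}\label{comm}
d_G\Big(h,\prod_i[a_i',b_i']\Big)\le C\delta^{3/2}\le\delta^{4/3}.
\end{equation}

We construct the products by induction, the case $k=0$ being the hypothesis. Let $g'$ be the level $k$ approximation of $g$, and apply the above to $h=(g')^{-1}g$ with $\delta=\delta_k$. The elements $a_i,b_i$ have norm $O(\delta_k^{1/2})$, so they lie in $U(R)$. Let $a_i',b_i'$ be their level $k$ approximations. By \eqref{comm} and left invariance, $g'\prod_i[a_i',b_i']$ is within $\delta_{k+1}$ of $g$. It has at most $(4m+1)^{k+1}$ factors.

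Each of its partial products has the form $yz$. Here $y$ is a partial product of a level $k$ approximation, and $z$ is a product of at most $4m$ of the elements $(a_i')^{\pm1},(b_i')^{\pm1}$. So the supremum of the norms of partial products grows by $O(\delta_k^{1/2})$ from level $k$ to level $k+1$. It is at most $R+R^3$ at level $0$, and hence never exceeds $R+O(R^{3/2})\le2R$.
\end{proof}

\begin{lem}\label{few}
There are constants $C_0,c_0$ with the following property. For every sufficiently small $R$ there is a set $\Phi(R)\subseteq U(C_0R)$ with $O(\ln(1/R))$ elements such that, if $\Sigma=\Sigma^{-1}\subseteq G$ contains an element within $R^4$ of each element of $\Phi(R)$, then for $0<\epsilon\le R$ every $g\in U(R)$ is within $\epsilon$ of a product of at most $\ln^{c_0}(1/\epsilon)$ elements of $\Sigma$ whose partial products lie in $U(C_0R)$.
\end{lem}

\begin{proof}
Fix a basis $Z_1,\dots,Z_m$ of $\mathfrak g$. Every $g\in U(R)$ can be written as $\prod_i\exp(t_iZ_i)$ with $|t_i|\le CR$. Let $\Phi(R)$ consist of the elements $\exp(\pm2^{-k}Z_i)$ with $R^4\le2^{-k}\le CR$. Expand each $|t_i|$ in binary, and replace the resulting factors by their approximations in $\Sigma$. We obtain a product of $O(\ln(1/R))$ elements of $\Sigma$ whose norms add up to $O(R)$. Its distance from $g$ is $O(R^4\ln(1/R))$, which is at most $R^3$. Now apply Lemma~\ref{SK} to the set $W$ of these products. The least $k$ with $\delta_k\le\epsilon$ satisfies $(4/3)^k\le\ln(1/\epsilon)$, and the bounds follow.
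\end{proof}

From now on $\Gamma$ is a dense subgroup of $G$. Fix a sufficiently small $R_0=R_0(X)$. For each element of $\Phi(R_0)$ choose an element of $\Gamma$ within $R_0^4$ of it. Let $S$ consist of the chosen elements and their inverses; these are our \emph{letters}.

A \emph{word} is a formal product $w=s_k\cdots s_1$ of letters, read from right to left. Its length is $\len w=k$ and its value in $\Gamma$ is $\bar w$. We write $w_t\in\Gamma$ for the value of the initial segment $s_t\cdots s_1$. The \emph{positions of a set $E$ along $w$} are the sets $w_tE$, $0\le t\le k$. The positions of $\bar wE$ along $w^{-1}$ are the same sets in reverse order.

Let $a\ge5$ be a parameter, to be chosen in Section~\ref{sec:equi}, and put
\[
R_{j+1}=R_j^{\,a},\qquad r_j=R_j^{\,2n+6}.
\]
The notation $o(1)$ refers to $j\to\infty$. It is uniform in everything except $X$, $a$ and the parameter $\beta$ of the next section.

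\begin{lem}\label{nested}
There are finite sets $P_j\subseteq\Gamma$ containing $1$, and numbers $\ell_j=R_j^{-o(1)}$ with $|P_j|\le\ell_j$, such that:
\begin{enumerate}
\item[(i)] for $g\in U(R_j)$ and $0<\epsilon\le R_j$ there is a word $w$ with
\[
d_G(\bar w,g)\le\epsilon,\qquad \len w\le\ell_j\ln^{c_0}(1/\epsilon),\qquad w_t\in P_jU(C_0R_j)\ \text{ for all }t;
\]
\item[(ii)] $P_{j+1}\subseteq P_jU((C_0+1)R_j)$.
\end{enumerate}
\end{lem}

\begin{proof}
We construct sets $\Sigma_j$ of words, closed under inversion, whose values satisfy the hypothesis of Lemma~\ref{few} for $R=R_j$. Put
\[
P_j=\{w_t:w\in\Sigma_j,\ 0\le t\le\len w\},\qquad \ell_j=\sum_{w\in\Sigma_j}(1+\len w).
\]
Then (i) follows by concatenating the words supplied by Lemma~\ref{few}.

Let $\Sigma_0=S$. Since $\Phi(R_{j+1})\subseteq U(R_j/2)$, we can use (i) to approximate each element of $\Phi(R_{j+1})$ within $R_{j+1}^4$. Let $\Sigma_{j+1}$ consist of these words and their inverses. Their values lie in $U(R_j)$, and the initial segments of $w^{-1}$ have the values $w_t\bar w^{-1}$. This gives (ii). Finally, $\ell_{j+1}\le\ell_j\ln^{C}(1/R_{j+1})$. So $\ln\ell_j=O_a(1+j^2)$, whereas $\ln(1/R_j)$ grows like $a^j$.
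\end{proof}

\section{Routing along Thin Corridors}

\begin{defn}
The \emph{corridor} of level $j$ at $p\in D(\be,\frac12)$ is
\[
H_j(p)=\bigcup_{g\in P_j}D(gp,R_j^{1/2}).
\]
\end{defn}

A corridor has volume at most $R_j^{n/2-o(1)}$. By Lemma~\ref{nested}(ii), for large $j$,
\begin{equation}\label{inside}
H_{j+1}(p')\subseteq H_j(p)\qquad\text{whenever }d(p,p')\le R_j^2 .
\end{equation}
The words of Lemma~\ref{nested}(i) keep a small neighbourhood of $p$ inside $H_j(p)$, but they may return to the same place many times. The next lemma removes these returns at a small cost in accuracy.

\begin{lem}\label{tree}
Let $\Gamma$ act by isometries on a metric space $Y$. Let $y\in Y$ and $s>0$, and let $\cW$ be a nonempty set of words of length at most $M$. There is a set $\cT$ of words of length at most $M$, closed under taking initial segments, such that:
\begin{enumerate}
\item[(i)] the points $\bar uy$, for distinct $u\in\cT$, are at distance at least $s$ from each other;
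\item[(ii)] each of these points is within $Ms$ of some $w_ty$ with $w\in\cW$;
\item[(iii)] each $\bar wy$ with $w\in\cW$ is within $Ms$ of one of these points.
\end{enumerate}
\end{lem}

\begin{proof}
Start with the empty word and proceed in $M$ rounds. After round $t$, all words of $\cT$ will have length at most $t$, and every point $w_ty$ will be within $ts$ of $\bar uy$ for some $u=u(w,t)\in\cT$.

In round $t+1$, consider in turn the finitely many $w\in\cW$ of length greater than $t$. Let $u'$ be $u(w,t)$ extended by the next letter of $w$. Then $\bar u'y$ is within $ts$ of $w_{t+1}y$. Add $u'$ to $\cT$ if this preserves (i). If it does not, a point already present is within $(t+1)s$ of $w_{t+1}y$.
\end{proof}

\begin{defn}
An \emph{$\eta$-request in $\Omega\subseteq X$} is a finite family of triples $(x_i,y_i,\rho_i)$ such that the balls $D(x_i,\rho_i+2\eta)$ are pairwise disjoint subsets of $\Omega$, and so are the balls $D(y_i,\rho_i+2\eta)$. Isometries $g_i$ \emph{serve} the request if $d(g_ix_i,y_i)\le\eta$ for all $i$.
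\end{defn}

\begin{thm}\label{route}
For every $\beta\ge1$ there is $K=K(X,\beta)$ such that the following holds for all large $j$ and all $p\in D(\be,\frac12)$. Let $\eta=R_j^\beta$. Every $\eta$-request $(x_i,y_i,\rho_i)$ in $D(p,r_j)$ is served by the values of words $w^i$ of length $R_j^{-o(1)}$ for which
\[
\sum_i\sum_{t=0}^{\len w^i}\one_{w^i_tD(x_i,\rho_i)}\le K\,\one_{H_j(p)}\qquad\text{at every point of }X.
\]
\end{thm}

\begin{proof}
Write $R=R_j$ and $r=r_j$. Let $M=\lceil\ell_j\ln^{c_0}(1/r)\rceil$, so that $M=R^{-o(1)}$.\\

\emph{Step 1: many disjoint copies of $D(p,r)$.}
Let $\cW$ consist of the words given by Lemma~\ref{nested}(i) with $\epsilon=r$, for all $g\in U(R)$. Apply Lemma~\ref{tree} with $Y=X$, $y=p$ and $s=2r$, and call the result $\cT$. The balls $\bar uD(p,r)$, $u\in\cT$, are pairwise disjoint. They lie within $O(R)$ of $P_jp$, and hence in $H_j(p)$. Put
\[
\cU=\{u\in\cT:d(\bar up,p)\le R^2\}.
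\]
By \eqref{trans} and Lemma~\ref{tree}(iii), every point of $D(p,R^2/2)$ is within $(2M+1)r$ of some $\bar up$ with $u\in\cU$. Comparing volumes, for large $j$ we get
\begin{equation}\label{many}
|\cU|\,V(r)\ge cM^{-n}R^{2n}\ge R^{2n+1},\qquad\text{and so}\qquad|\cU|\ge1/R .
\end{equation}

\emph{Step 2: accurate words with few returns.}
Apply Lemma~\ref{tree} to the same $\cW$, now with $Y=G$, $y=1$ and $s=R^4$, and call the result $\cT'$. Every element of $U(R)$ is within $MR^4+r\le R^3$ of the value of a word of $\cT'$. All such values lie in $P_jU((C_0+1)R)$.

Use Lemma~\ref{SK} with the least $k$ for which $3(4/3)^k\ge\beta+1$, and put $K_1=(4m+1)^k$. For each $g\in U(R)$ we obtain a word $\omega(g)$ whose value is within $\eta/2$ of $g$. It is a concatenation of at most $K_1$ \emph{blocks}, each of which is a word $\tau\in\cT'$ or its inverse. Taking the first suitable concatenation from a finite list makes $\omega$ a Borel map.

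Along one block, the elements $\omega(g)_t$ run forwards or backwards through a sequence
\[
\tau_0z,\ \tau_1z,\ \dots,\ \tau_{\len\tau}z\qquad\text{with }z\in U(2R).
\]
In particular, for $u\in\cU$, all positions of $\bar uD(p,r)$ along $\omega(g)$ lie in $H_j(p)$. Call $u\in\cU$ \emph{good for $g$} if, within each block, these positions are pairwise disjoint. In that case no point belongs to more than $K_1$ of the positions.

Suppose that $\tau_tz\bar uD(p,r)$ meets $\tau_{t'}z\bar uD(p,r)$, where $t\ne t'$. Then $h=\tau_t^{-1}\tau_{t'}$ moves every point of $z\bar uD(p,r)$ by at most $4r$, while $|h|\ge R^4$. By Lemma~\ref{fixed}, this ball lies in a set of volume $O(r/R^4)=O(R^{2n+2})$ which does not depend on $u$. The balls $z\bar uD(p,r)$ are disjoint for different $u$. Summing over the blocks and over $t,t'$, and using \eqref{many}, we find that for every $g$
\begin{equation}\label{bad}
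\frac{|\{u\in\cU:u\text{ is not good for }g\}|}{|\cU|}\le CK_1(M+1)^2R=R^{1-o(1)} .
\end{equation}

\emph{Step 3: random routes.}
Fix a right Haar measure on $G$, and let $\nu$ be its normalized restriction to $U(R)$. For each $i$ choose $u^i,v^i$ uniformly from $\cU$ and $h_i$ uniformly from $U(R/2)$, all independently. By \eqref{trans} there is $g_i\in U(R/2)$, depending only on $i,u^i,v^i$, with $g_i\bar v^iy_i=\bar u^ix_i$. Put
\[
h_i'=h_ig_i\in U(R),\qquad w^i=\big(\omega(h_i')\,v^i\big)^{-1}\big(\omega(h_i)\,u^i\big).
\]
Since $h_i'\bar v^iy_i=h_i\bar u^ix_i$, we have $d(\bar w^ix_i,y_i)\le\eta$. So the request is served, and $\len w^i\le2(K_1+1)M$.

Given $u^i$ and $v^i$, the element $h_i'$ is uniform on a right translate of $U(R/2)$ inside $U(R)$. The Haar measures of $U(R/2)$ and $U(R)$ are comparable. Therefore each of the pairs $(u^i,h_i)$ and $(v^i,h_i')$ has law at most
\begin{equation}\label{law}
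C\cdot(\text{uniform measure on }\cU)\otimes\nu .
\end{equation}
By \eqref{bad}, with probability at least $\frac12$, both $u^i$ is good for $h_i$ and $v^i$ is good for $h_i'$. We condition on this event, separately for each $i$. The choices for different $i$ remain independent, and \eqref{law} holds with $C$ doubled.\\

\emph{Step 4: congestion.}
Every position of $D(x_i,\rho_i)$ along $w^i$ is contained in the corresponding position of $D(x_i,\rho_i+\eta)$ along $\omega(h_i)u^i$, or of $D(y_i,\rho_i+\eta)$ along $\omega(h_i')v^i$. All of these lie in $H_j(p)$. The two families are treated in the same way, so consider the first.

Put $D_i^+=D(x_i,\rho_i+2\eta)$. The sets $\bar uD_i^+$, taken over all $u\in\cT$ and all $i$, are pairwise disjoint. Hence the positions along the words $u^i$ together cover each point at most once.

For the remaining positions, let $\mathcal E_i(x)$ be the event that the point $x$ lies in some position of $\bar u^iD_i^+$ along $\omega(h_i)$. By \eqref{law}, the same disjointness, and \eqref{many},
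\begin{align*}
\sum_i\mathbb P[\mathcal E_i(x)]
&\le\frac C{|\cU|}\int\sum_t\sum_{u\in\cU}\sum_i\one_{\bar uD_i^+}\big(\omega(g)_t^{-1}x\big)\,d\nu(g)\\
&\le\frac{C(K_1M+1)}{|\cU|}\le R^{1/2}.
\end{align*}
These events are independent, so at least $K_2$ of them occur with probability at most $R^{K_2/2}$. Choose an $\eta$-net of $H_j(p)$ with at most $C\ell_j\eta^{-n}\le R^{-n\beta-1}$ points, and take $K_2=\lceil2n\beta\rceil+4$. With probability at least $1-R$, fewer than $K_2$ of the events occur at each point of the net.

If a point lies in a position of $\bar u^iD(x_i,\rho_i+\eta)$ along $\omega(h_i)$, then $\mathcal E_i$ occurs at the nearest point of the net. So this happens for fewer than $K_2$ indices $i$. By goodness, each such index contributes at most $K_1$ positions. With positive probability the bounds hold for both families, and the theorem follows with $K=2+2K_1K_2$.
\end{proof}

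We shall use Theorem~\ref{route} infinitely often. The next lemma lays out disjoint corridors $H_j(p_j)$ for this purpose, joined by tubes $T_j$. The set $Q_j$ is the room reserved for all later stages.

\begin{lem}\label{layout}
For every large $J$ there are points $p_j$ $(j\ge J)$ and $q_j$ $(j\ge J-1)$ in $D(\be,\frac12)$, with $p_J=q_{J-1}=\be$, and words $\kappa^j$ of length $R_j^{-o(1)}$ with $\bar\kappa^jp_j=p_{j+1}$, such that the following holds. The positions of $D(p_j,r_{j+1})$ along $\kappa^j$ are pairwise disjoint. If $T_j$ is their union and $Q_j=H_j(q_j)$, then for $j\ge J$
\[
Q_j\subseteq Q_{j-1},\qquad H_j(p_j)\subseteq Q_{j-1}\setminus Q_j,\qquad T_j\subseteq Q_{j-1}\setminus Q_{j+1}.
\]
\end{lem}

\begin{proof}
We keep $p_j,q_j\in D(q_{j-1},R_{j-1}^2)$. Then all the points lie in $D(\be,\frac12)$, and \eqref{inside} gives $Q_j\cup H_j(p_j)\subseteq Q_{j-1}$.

Suppose that $q_{j-1}$, $p_j$ and $T_{j-1}$ have been chosen, where $T_{J-1}=\emptyset$. The set $H_j(p_j)\cup T_{j-1}$ is a union of $R_j^{-o(1)}$ balls of radius at most $R_j^{1/2}$. So the points $q$ for which $H_j(q)$ meets it are covered by $R_j^{-o(1)}$ balls of radius $2R_j^{1/2}$. Their total volume $R_j^{n/2-o(1)}$ is less than $V(R_{j-1}^2)$, because $a\ge5$. Choose $q_j\in D(q_{j-1},R_{j-1}^2)$ outside them.

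By \eqref{trans}, some $g\in U(R_{j-1})$ takes $p_j$ to $q_j$. Approximate $g$ within $r_{j+1}$ by a word $w$ from Lemma~\ref{nested}(i) at level $j-1$. Its length $M$ is $R_j^{-o(1)}$. Apply Lemma~\ref{tree} with $\cW=\{w\}$, $y=p_j$ and $s=2r_{j+1}$. We obtain a word $\kappa^j$ along which the positions of $D(p_j,r_{j+1})$ are disjoint. The point $p_{j+1}=\bar\kappa^jp_j$ is within $(2M+1)r_{j+1}<R_j^2$ of $q_j$. By Lemma~\ref{tree}(ii), $T_j$ lies within $O(R_{j-1})$ of $P_{j-1}q_{j-1}$, and hence in $Q_{j-1}$.
\end{proof}

\section{Equidecomposition and Exact Equidistribution}\label{sec:equi}

Let $\cB$ be the family of bounded Borel sets with small boundary. The quantity $\Lambda_\alpha$ is invariant under isometries, and is at most $C$ on balls of radius at most $1$. Its value on the union, intersection or difference of two sets is at most the sum of its values on them. In particular $\cB$ is a ring of sets.

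The first lemma describes one stage of the process. It makes no reference to $\Gamma$.

\begin{lem}\label{reduce}
For $0<\alpha\le1$ there are $b\ge1$, $k_0$ and $r_*>0$, depending only on $X$ and $\alpha$, with the following property. Let $0<r\le r_*$, $\eta=r^b$ and $p\in X$. Let $A,B$ be bounded Borel sets with
\[
\sigma(A)=\sigma(B)\le1/r,\qquad\Lambda_\alpha(A),\Lambda_\alpha(B)\le1/r .
\]
One can make at most $k_0$ successive $\eta$-requests in $[A\cup B\cup\{p\}]_r$ such that, however they are served, there are finite partitions
\begin{align*}
A&=\bigsqcup_iD_i\sqcup\bigsqcup_kE_k,& A^*&=\bigsqcup_kh_kE_k,\\
B&=\bigsqcup_ig_iD_i\sqcup\bigsqcup_kE_k',& B^*&=\bigsqcup_kh_k'E_k'
\end{align*}
into Borel sets, with $A^*,B^*\subseteq D(p,r/2)$. Each of the pairs $(D_i,g_i)$, $(E_k,h_k)$, $(E_k',h_k')$ belongs to its own triple $(x,y,\rho)$ of a request: the set lies in $D(x,\rho)$, and the isometry is the one serving that triple. There are at most $r^{-b}$ pairs, and $\Lambda_\alpha\le r^{-b}$ on every piece and on $A^*$ and $B^*$.
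\end{lem}

Note that necessarily $\sigma(A^*)=\sigma(B^*)$, and that sets of volume zero are allowed.

\begin{proof}
The exponents $b_1,b_2,b_3$ below depend only on $X$ and $\alpha$, and $b$ is chosen after them.\\

\emph{Step 1: packing by congruent balls.}
Let $\lambda$ be a small constant. For $t=0,1,\dots$ we remove from what remains of $A$ and of $B$ the same number of disjoint balls of radius $\lambda^t$, this number being as large as possible. Let $\mu_t$ be the common volume of the two remainders before step $t$. Let $e_t$ be the larger of the volumes of the $\lambda^t$-neighbourhoods of their boundaries. By \eqref{shell},
\[
e_t\le r^{-1}\lambda^{\alpha t}+C\sum_{i<t}\mu_i\lambda^{t-i}.
\]
In either remainder, take a maximal $2\lambda^t$-separated set of points at distance at least $\lambda^t$ from the boundary. The balls of radius $\lambda^t$ about them are disjoint and contained in the remainder. Their total volume is at least $c_1(\mu_t-e_t)$, where $c_1=\inf_{\rho\le1}V(\rho)/V(2\rho)$. Hence
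\[
\mu_{t+1}\le(1-c_1)\mu_t+c_1e_t .
\]
Put $\theta=1-c_1/2\ge\frac12$. Choose $\lambda$ so that $\lambda^\alpha\le\frac12$ and $C\sum_{k\ge1}(2\lambda)^k\le\frac14$. If $\mu_i\le4r^{-1}\theta^i$ for all $i\le t$, then $e_t\le2r^{-1}\theta^t$, and so $\mu_{t+1}\le4r^{-1}\theta^{t+1}$. By induction, the remainders have volume at most $r^{n+1}$ after $O(\ln(1/r))$ steps.

We have found disjoint balls $D(x_i,\rho_i)\subseteq A$ and disjoint balls $D(y_i,\rho_i)\subseteq B$, with $r^{b_1}\le\rho_i\le1$. There are $O(r^{-1-nb_1})$ of them. Make the request $(x_i,y_i,\rho_i-2\eta)$, and let the isometries $g_i$ serve it. Put $D_i=D(x_i,\rho_i-2\eta)$, so that $g_iD_i\subseteq D(y_i,\rho_i)$. The sets
\[
A'=A\setminus\bigcup_iD_i,\qquad B'=B\setminus\bigcup_ig_iD_i
\]
have equal volume. This volume is at most $r^{n+1}+C\eta r^{-1-b_1}\le2r^{n+1}$ if $b$ is large. Also $\Lambda_\alpha(A'),\Lambda_\alpha(B')\le r^{-b_2}$, where $b_2=nb_1+2$.\\

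\emph{Step 2: gathering the remainders.}
Let $\rho=r^{b_3}$, where $b_3=(b_2+n+1)/\alpha$. Then
\[
\sigma([A']_\rho)\le\sigma(A')+\sigma([\partial A']_\rho)\le3r^{n+1}.
\]
So a maximal $\rho$-separated subset $\{z_k\}$ of $A'$ has $O(r^{n+1}\rho^{-n})$ points. The sets
\[
E_k=A'\cap D(z_k,\rho)\setminus\bigcup_{k'<k}D(z_{k'},\rho)
\]
partition $A'$. The ball $D(p,r/4)$ contains a $4\rho$-separated set with at least $cr^n\rho^{-n}$ points. For small $r$ we can therefore assign distinct points $z_k^*$ of this set to the $z_k$.

Colour the $z_k$ greedily with $O(1)$ colours so that each colour class is $4\rho$-separated. If $b$ is large then $2\eta\le\rho$, and the triples $(z_k,z_k^*,\rho)$ of one colour form an $\eta$-request. Let the isometries $h_k$ serve these requests. The sets $h_kE_k\subseteq D(z_k^*,2\rho)$ are disjoint and lie in $D(p,r/2)$. Treat $B'$ in the same way.

The number of pieces, and the values of $\Lambda_\alpha$ on the pieces and on $A^*,B^*$, are bounded by powers of $1/r$ whose exponents depend only on $n,b_1,b_2,b_3$. It remains to take $b$ larger than these exponents.
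\end{proof}

Fix $\alpha$, let $b$ be as in Lemma~\ref{reduce}, and set
\[
a=\max\{5,b\},\qquad\beta=ab(2n+6).
\]
Then $r_j^{-b}\le1/r_{j+1}$ and $r_{j+1}^b=R_j^\beta$. We now run the infinite process.

\begin{lem}\label{flow}
There are $J_0$ and $k_1$, depending only on $X$ and $\alpha$, such that the following holds for $J\ge J_0$. Let $A_J,B_J\subseteq D(\be,r_J/2)$ be Borel sets of equal volume with $\Lambda_\alpha(A_J),\Lambda_\alpha(B_J)\le r_J^{-b}$. Then there are at most $k_1$ sets $F_i\in\cB$, contained in $H_{J-1}(\be)$, and letters $s_i\in S$, such that
\begin{equation}\label{balance}
\one_{A_J}+\sum_i\one_{s_iF_i}=\one_{B_J}+\sum_i\one_{F_i}\qquad\text{at every point of }X.
\end{equation}
\end{lem}

\begin{proof}
Use the layout of Lemma~\ref{layout}. Suppose that $A_j,B_j\subseteq D(p_j,r_j/2)$ have equal volume and $\Lambda_\alpha\le r_j^{-b}$. Apply Lemma~\ref{reduce} to them with $r=r_{j+1}$ and $p=p_j$. Its requests are $R_j^\beta$-requests in $D(p_j,r_j)$, and we serve them by Theorem~\ref{route}. Put
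\[
A_{j+1}=\bar\kappa^jA_j^*,\qquad B_{j+1}=\bar\kappa^jB_j^* .
\]
These sets satisfy the same hypotheses with $j+1$ in place of $j$.

A \emph{move} is a pair $(E,w)$ consisting of a set and a word. The moves of stage $j$ are as follows. The sets $D_i$ and $E_k$ travel along the words that serve them, and $A_j^*$ travels along $\kappa^j$. The sets $h_k'E_k'$ and $B_{j+1}$ travel back to $E_k'$ and $B_j^*$ along the inverse words. The partitions in Lemma~\ref{reduce} give
\[
(\one_{A_j}-\one_{B_j})-(\one_{A_{j+1}}-\one_{B_{j+1}})=\sum_{(E,w)}(\one_E-\one_{\bar wE}).
\]
For $s\in S$, let $f_s^j$ be the sum of the functions $\one_{w_{t-1}E}$ over all moves $(E,w)$ of stage $j$ and all $t$ such that the $t$-th letter of $w$ is $s$. Telescoping along each word,
\begin{equation}\label{stage}
(\one_{A_j}-\one_{B_j})-(\one_{A_{j+1}}-\one_{B_{j+1}})=\sum_{s\in S}(f_s^j-f_s^j\circ s^{-1}).
\end{equation}
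By Theorem~\ref{route} and Lemma~\ref{layout},
\[
\sum_{s\in S}f_s^j\le k_0K\,\one_{H_j(p_j)}+2\cdot\one_{T_j}.
\]
A point lies in at most one of the sets $H_j(p_j)$ and in at most two of the sets $T_j$. So the sum $f_s=\sum_{j\ge J}f_s^j$ has at most three nonzero terms at each point. It is a Borel function with nonnegative integer values at most $k_0K+4$, and it vanishes outside $Q_{J-1}=H_{J-1}(\be)$.

Since $A_j\cup B_j\subseteq H_j(p_j)$, every point lies outside $A_j\cup B_j$ for all large $j$. Summing \eqref{stage} over $j\ge J$ therefore gives, at every point,
\[
\one_{A_J}-\one_{B_J}=\sum_{s\in S}(f_s-f_s\circ s^{-1}).
\]
This is \eqref{balance}, with the $F_i$ running through the level sets $\{f_s\ge k\}$ for $s\in S$ and $1\le k\le k_0K+4$.

It remains to check that these sets have small boundary. Outside $Q_j$, only the stages $J,\dots,j$ contribute to $f_s$. For large $j$ these stages involve at most $r_{j+1}^{-b-1}$ positions, each with $\Lambda_\alpha\le r_{j+1}^{-b}$. The boundary of $F_i$ is contained in the union of $\overline{Q_j}$ and the boundaries of these positions. Thus, for $\delta\le R_j^{1/2}$,
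\[
\sigma([\partial F_i]_\delta)\le C\ell_jR_j^{n/2}+r_{j+1}^{-2b-1}\delta^\alpha .
\]
Given a small $\delta$, take the largest $j$ with $r_{j+1}^{2b+1}\ge\delta^{\alpha/2}$. Then $\delta\le R_j^{1/2}$, and the second term is at most $\delta^{\alpha/2}$. By maximality $r_{j+2}^{2b+1}<\delta^{\alpha/2}$, and $r_{j+2}$ is a fixed power of $R_j$. So the first term is also bounded by a fixed positive power of $\delta$.
\end{proof}

To turn \eqref{balance} into an equidecomposition, we store the sets $F_i$ in a ball set aside at the start. For finite sums $f,f'$ of indicator functions of sets in $\cB$, write $f\sim f'$ if
\[
f=\sum_i\one_{E_i},\qquad f'=\sum_i\one_{\gamma_iE_i}
\]
for finitely many $E_i\in\cB$ and $\gamma_i\in\Gamma$. This relation is symmetric and respects sums. It is also transitive, because two representations of one function have a common refinement. Indeed, each atom of the ring generated by the sets involved lies in equally many sets of the two representations, and these can be paired off. Under transitivity the group elements are multiplied. Finally, $\one_A\sim\one_B$ says exactly that $A$ and $B$ are $\Gamma$-equidecomposable with pieces in $\cB$.

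\begin{thm}\label{main1}
Let $X$ be $S^n$ or $\mathbb H^n$ with $n\ge2$, or $\bR^n$ with $n\ge3$, and let $\Gamma$ be any dense subgroup of $G$. Let $A,B\subseteq X$ be bounded Borel sets with small boundary and $\sigma(A)=\sigma(B)>0$. Then $A$ and $B$ are $\Gamma$-equidecomposable with Borel pieces that have small boundary.
\end{thm}

\begin{proof}
Choose $\alpha$ with $\Lambda_\alpha(A),\Lambda_\alpha(B)<\infty$. Both sets have positive volume and null boundary, so each contains a ball of radius $2\zeta$ for some $\zeta\in(0,\frac12]$. By density there are a ball $Z\subseteq A$ of radius $\zeta$ and $\gamma_0\in\Gamma$ with $\gamma_0Z\subseteq B$. Put $A^-=A\setminus Z$ and $B^-=B\setminus\gamma_0Z$. Take $J$ large in terms of $X$ and $\alpha$, and such that
\begin{equation}\label{chooseJ}
R_{J-1}^{1/4}\le\zeta,\qquad \max\{\sigma(A),\Lambda_\alpha(A^-),\Lambda_\alpha(B^-)\}\le1/r_J .
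\end{equation}

Apply Lemma~\ref{reduce} to $A^-$ and $B^-$ with $r=r_J$ and $p=\be$. Serve its requests by arbitrary elements of $\Gamma$, which density allows. Write $A_J,B_J$ for the resulting sets $A^*,B^*$, and put $Y=\bigcup_iD_i$. Then
\[
\one_{A^-}\sim\one_Y+\one_{A_J},\qquad\one_{B^-}\sim\one_Y+\one_{B_J}.
\]
Apply Lemma~\ref{flow}, and put $f=\sum_i\one_{F_i}$ and $f'=\sum_i\one_{s_iF_i}$. Then $f\sim f'$ and $\one_{A_J}+f'=\one_{B_J}+f$.

Each $F_i\subseteq H_{J-1}(\be)$ can be cut into at most $\ell_{J-1}$ sets of $\cB$, each contained in a ball of radius $R_{J-1}^{1/2}$. By \eqref{chooseJ}, $Z$ contains at least $cR_{J-1}^{-n/4}\ge k_1\ell_{J-1}$ disjoint balls of twice that radius. Using elements of $\Gamma$, move each of the pieces into its own ball. This shows that $f\sim\one_{Z'}$ for some $Z'\subseteq Z$ in $\cB$. With $\psi=\one_Y+\one_{Z\setminus Z'}$, we conclude that
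\begin{equation}\label{chain}
\one_A\ \sim\ \psi+\one_{A_J}+f\ \sim\ \psi+\one_{A_J}+f'\ =\ \psi+\one_{B_J}+f\ \sim\ \one_{B^-}+\one_Z\ \sim\ \one_B .
\end{equation}
\end{proof}

\begin{thm}\label{main2}
Let $n\ge2$, and fix finitely many rotations that generate a dense subgroup of $SO_{n+1}$. There is $L_0$, depending only on these rotations, such that the following hold.
\begin{enumerate}
\item[(a)] If $0<\epsilon\le\frac12$ and $A,B\subseteq S^n$ are Borel sets with $\sigma(A)=\sigma(B)\ge\epsilon$ and $\Lambda_\alpha(A),\Lambda_\alpha(B)\le1/\epsilon$, then the equidecomposition in Theorem~\ref{main1} can be made with words of length at most $3L(\epsilon^C)+L_0$ in the given rotations and their inverses, where $C=C(n,\alpha)$.
\item[(b)] For every $N\ge2$ there is a Borel partition of $S^n$ into $N$-point sets, each of which is a $C_nN^{-1/n}$-net whose uniform measure is within $C_nN^{-1/n}$ of $\sigma$ in $1$-Wasserstein distance. Any two points of the same set differ by a word of length at most $6L(N^{-C_n})+2L_0$.
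\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $L_0$ bound the lengths of the elements of $S$ as words in the given rotations. Put $2\zeta=(\epsilon^2/2)^{1/\alpha}$. The $2\zeta$-neighbourhoods of $\partial A$ and $\partial B$ have measure at most $\epsilon/2$, so both sets contain balls of radius $2\zeta$. Take the least $J$ allowed in the proof of Theorem~\ref{main1}. Since $R_j=R_{j-1}^a$ and $\epsilon\le\frac12$, we then have $r_J^b\ge\epsilon^C$ with $C=C(n,\alpha)$.

The second relation $\sim$ in \eqref{chain} uses only letters and the identity. In the other three, each group element or its inverse was only required to bring one point within a prescribed distance of another. This distance was never less than $r_J^b$. So these elements can be taken to have length at most $L(\epsilon^C)$. Lengths add along the chain.

(b) By \cite{Leo}, $S^n$ can be divided into $N$ regions of measure $1/N$ and diameter $O_n(N^{-1/n})$, each a product of intervals in spherical coordinates. Assign the common boundaries so as to obtain a Borel partition $A_1,\dots,A_N$. Each $\partial A_i$ lies in the image of the faces of a bounded box under a fixed Lipschitz map, so $\Lambda_1(A_i)=O_n(1)$.

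Part (a) gives Borel bijections $\phi_i:A_1\to A_i$, defined piecewise by words of length at most $3L(N^{-C_n})+L_0$. The sets $\{\phi_1(x),\dots,\phi_N(x)\}$, $x\in A_1$, partition $S^n$, and each has exactly one point in every $A_i$. Sending $A_i$ to that point transports $\sigma$ to the uniform measure on the set, and moves no point farther than $C_nN^{-1/n}$.
\end{proof}

We end with three remarks on the hypotheses.

\begin{rem}
On $S^2$, density is necessary as well as sufficient. A proper closed subgroup of $SO_3$ is not transitive, so it preserves a nonconstant continuous function. The integral of this function is preserved by measurable equidecompositions, and it distinguishes two suitable congruent caps.
\end{rem}

\begin{rem}
The theorem fails on the circle $\bR/\mathbb Z$. Let $\vartheta$ be irrational, and suppose that the arcs $A=[0,x)$ and $B=A+y$ are measurably equidecomposable under $\mathbb Z\vartheta$. Then $\one_A-\one_B=h-h(\cdot+\vartheta)$ for a bounded measurable $h$. Compare Fourier coefficients at the continued fraction denominators $q$ of $\vartheta$. Since $\hat h(q)\to0$, we get $\sin(\pi qx)\sin(\pi qy)\to0$. By Weyl's equidistribution theorem this is false for almost every $(x,y)$.
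\end{rem}

\begin{rem}\label{gap}
Replacing ``small boundary'' by ``nonempty interior'' would settle the spectral gap problem. Let $\Gamma\le SO_{n+1}$ be countable and dense, and suppose that any two Borel sets with nonempty interior and equal measure are measurably $\Gamma$-equidecomposable. A $\Gamma$-invariant mean on $L^\infty(S^n)$ agrees with $\sigma$ on continuous functions, hence on caps, and hence on all Borel sets with nonempty interior. Adding a small cap to an arbitrary set shows that the mean is at most $\sigma$, and so equal to it. For ergodic probability-preserving actions of countable groups, uniqueness of the invariant mean is equivalent to a spectral gap \cite{Ros,Sch}.
\end{rem}

\section{Conclusion}

For bounded Borel sets of positive volume with small boundary, volume is the only invariant of Borel equidecomposition under any dense group of orientation-preserving isometries of $S^n$ or $\mathbb H^n$ $(n\ge2)$ or of $\bR^n$ $(n\ge3)$. In particular, two random rotations almost surely square the circle on $S^2$, and every dense group of rigid motions of $\bR^3$ turns a ball into a cube of the same volume. On the sphere the words are at most three times as long, up to an additive constant, as those needed for a net at a polynomially related scale. This yields a partition of the sphere into $N$-point nets whose radius and Wasserstein error have the optimal order $N^{-1/n}$.

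We have not tracked the dependence on $n$, and we do not prove a spectral gap; Remark~\ref{gap} shows that removing the boundary condition would give one. The argument also does not cover the Euclidean plane, whose isometry group is solvable. We do not know whether every dense group of rigid motions of the plane squares the circle.

\end{document}
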